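\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\x}{\boldsymbol x}
\newcommand{\p}{\boldsymbol p}
\newcommand{\B}{\boldsymbol B}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\ee}{\boldsymbol e}
\newcommand{\Ph}{\widehat{\mathbb P}}
\DeclareMathOperator{\logit}{logit}

\title{Optimal Bounds from Training Fragility\\ to the Ranking-Error Fragility Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fragility Index (FI) measures how fast the pairwise ranking error of a classifier can grow under distributional shift. Cui et al.\ (2025) proved that a classifier with training fragility $k$ has FI of order $k$, at one target induced by the training loss. We replace their pairwise bound by the optimal one. It holds at every target, for a wider family of losses, and under both the Kullback--Leibler (KL) divergence and the Wasserstein distance, and it is matched by linear softmax classifiers. For cross-entropy under KL, a finite guarantee at target zero exists exactly when a pairwise loss budget is at most the R\'enyi entropy of order $k/(1+k)$ of the two class proportions. The guarantee is then at most $k/(1+k)$. We also show that the multi-class FI is of smaller order than the earlier bound, which is $k/2$ for $C$ balanced classes. At nonnegative targets that can be certified, its worst case has order $k/(1+k\ln C)$ under KL and $k/\ln C$ under the Wasserstein distance on the full feature space. We determine the leading constants as $C\to\infty$. In particular, with loss budget $T$, the largest finite Wasserstein FI at target zero is $(1+T/4+o(1))\,k/\ln C$. At negative targets this decay fails.
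\end{abstract}

\section{Introduction}

When a classifier is used to automate decisions, a confident mistake can cost much more than a marginal one. The Fragility Index (FI) of Yang et al.\ (2023) and Cui et al.\ (2025) is designed to register this difference. Given a target for the expected ranking error, it is the smallest rate at which violations of the target can be charged to distributional shift.

FI is hard to optimize directly. Cui et al.\ (2025) therefore minimize the fragility $k$ of a surrogate loss. The justification is their Theorem~2, which bounds the FI of every class pair, and hence the average over pairs, by a multiple of $k$. Their Theorem~B.1 lowers the target of this bound for cross-entropy. To our knowledge, these are the best available results of this kind.

They leave three questions open. First, FI is reported at a target chosen by the user, usually zero, and the bounds are silent below the induced target. Second, their numerical study finds the bound close to tight on some samples and loose on others, so the best possible bound is not known. Third, the multi-class bound does not decrease with the number of classes, although one observation cannot be confidently mistaken for many classes at once. The following example concerns the first two questions.

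\begin{example}\label{ex:one}
Consider two classes with frequencies $0.9$ and $0.1$, the cross-entropy loss, and the KL divergence. Suppose that training returns $k=1$ at a loss target of $0.4$, net of regularization. Table~\ref{tab:one} lists the resulting guarantees. The earlier ones do not imply that FI is finite at target zero. The new one gives less than half the earlier value, at a negative target. Up to rounding, neither number in the last row can be lowered.
\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Result & Ranking-error target & Upper bound on FI\\
\hline
Cui et al.\ (2025), Theorem 2 & $0.400$ & $0.900$\\
Cui et al.\ (2025), Theorem B.1 & $0.075$ & $0.900$\\
Theorem~\ref{thm:kl} below & $-0.072$ & $0.433$\\
\hline
\end{tabular}
\caption{Guarantees for the classifier in Example~\ref{ex:one}.}
\label{tab:one}
\end{table}

\subsection{Contributions}

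\begin{itemize}
\item \emph{The optimal pairwise bound}: We compute the largest FI of a class pair that is compatible with the training fragility, the class proportions, and the loss budget of the pair (Theorem~\ref{thm:main}). The result covers every target and both divergences. It implies Theorems~2 and~B.1 of Cui et al.\ (2025).

\item \emph{Explicit results for cross-entropy}: Under KL, we express the lowest target that can be certified through a R\'enyi entropy, and we find the optimal bound at that target (Theorem~\ref{thm:kl}). This bound is below $1$ however large $k$ is. Under the Wasserstein distance on the full feature space, we give the optimal bound for every label transport cost (Theorem~\ref{thm:wass}).

\item \emph{The correct order of the multi-class FI}: We prove bounds that decrease like $1/\ln C$ in the number of classes, including one at the target used by Cui et al.\ (Theorem~\ref{thm:multi}). For cross-entropy we give matching lower bounds with the same leading constants. Under the Wasserstein distance, positive, zero, and negative targets form three different regimes (Theorem~\ref{thm:sharp}).
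\end{itemize}

All proofs are in the Appendix.

\subsection{Notations}

We write $[C]=\{1,\dots,C\}$, $(z)_+=\max\{z,0\}$, and $\ln_+z=(\ln z)_+$. The vectors $\ee_c$ form the standard basis, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$. The logistic function is $\sigma(z)=1/(1+e^{-z})$, with inverse $\logit$. For a bounded function $g$ on a half-line, $\widehat g$ is its least concave majorant. For $w\in(0,1)$, let $(w_1,w_2)=(w,1-w)$ and $\bar w=\max\{w_1,w_2\}$. The binary Shannon and R\'enyi entropies are
\[
H_1(w)=-w_1\ln w_1-w_2\ln w_2,\qquad
H_\alpha(w)=\frac{\ln(w_1^\alpha+w_2^\alpha)}{1-\alpha}\quad(0<\alpha<1).
\]
They satisfy $H_\alpha\ge H_1$. An infimum over the empty set is $+\infty$.

\section{Related Literature}

\subsection{Fragility and Robust Satisficing}

Fragility comes from the robust satisficing framework of Long et al.\ (2023). Its KL version is closely related to the riskiness index of Aumann and Serrano (2008) and the satisficing measures of Brown and Sim (2009). Cetinkaya et al.\ (2026) recently used it to aggregate models under label shift. In that work, the loss being optimized is also the loss whose fragility is assessed.

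Our question, which is due to Cui et al.\ (2025), is how the fragility of one quantity constrains that of another. They lift a shift of two classes to a shift of the training distribution and apply a linear inequality between probability and loss. We use their model, their idea of a budget for each class pair, and their exact Wasserstein reformulation of cross-entropy training, whose binary case goes back to Shafieezadeh-Abadeh et al.\ (2015). The logistic transform in Section~\ref{sec:wass}, with its constant $1/4$, appears in their Proposition~A.2 on computing the binary FI.

\subsection{Surrogate Bounds for Ranking}

Bartlett et al.\ (2006) obtained optimal surrogate bounds for classification through convex envelopes. Kot{\l}owski et al.\ (2011) and Agarwal (2014) bounded ranking regret by the regret of pointwise losses. Chen et al.\ (2026, Proposition~2) bounded the frequency of severe misrankings by the cross-entropy risk. These results concern one fixed distribution. A bound on FI must hold for all shifted distributions, with a penalty linear in the size of the shift.

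\subsection{Moment Problems and Tilted Losses}

Solving a one-moment problem by a concave majorant is classical (Kemperman 1968); see Chu (2026) for concave certificates of distributionally robust risk. The KL training constraint is a bound on the tilted risk of Li et al.\ (2023). The H\"older argument that connects exponential averages of logarithmic loss with R\'enyi entropy is due to Campbell (1965), and Sypherd et al.\ (2022) develop this connection for classification losses. We also use the two-point bound of Hoeffding (1963) on exponential moments. Our contribution is to determine the worst-case FI with these tools, including the matching instances and the dependence on $C$.

\section{Fragility Index and FI-Based Training}

\subsection{The Model}

We follow Cui et al.\ (2025). Let $\Ph$ be the empirical distribution of a sample in $\mathcal X\times[C]$, where $\mathcal X\subseteq\R^M$. Class $c$ has frequency $q_c>0$ and empirical feature distribution $\Ph_c$, and $\E_c$ denotes the average over its observations. A matrix $\B$ with columns $\bb_c$ defines the classifier $\p(\x)=\operatorname{softmax}(\B^T\x)$. We abbreviate its loss $\ell(\B^T\x,y)$ to $\ell(\x,y)$.

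The divergence $D$ is either the KL divergence or the 1-Wasserstein distance with cost $\|\x-\hat\x\|+\gamma\mathbb I(y\ne\hat y)$, where $\gamma\ge0$. On pairs of feature vectors, the two feature costs are added. For $i\ne j$ and $\kappa>0$, put
\[
G_{ij}(\kappa)=\sup_{\mathbb Q\in\mathcal P(\mathcal X^2)}
\Big\{\E_{\mathbb Q}\big[p_i(\x^j)-p_i(\x^i)\big]-\kappa D(\mathbb Q,\Ph_i\otimes\Ph_j)\Big\}.
\]
This function is non-increasing in $\kappa$. The pairwise and multi-class FI at target $t$ are
\[
\FI_{i|j}(t)=\inf\{\kappa>0:G_{ij}(\kappa)\le t\},\qquad
\FI(\p;t)=\frac1{C(C-1)}\sum_{i\ne j}\FI_{i|j}(t).
\]

Given a loss target $\tau$ and a regularizer $R$, write $T=\tau-R(\B)$. A pair $(k,\B)$ with $k>0$ is \emph{feasible} if
\begin{equation}\label{eq:train}
\E_{\mathbb P}[\ell(\x,y)]\le T+kD(\mathbb P,\Ph)\qquad\text{for all }\mathbb P\in\mathcal P(\mathcal X\times[C]).
\end{equation}
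Training minimizes $k$ over feasible pairs. An \emph{instance} is a choice of feature space, transport cost, sample, $\B$, $k$, and $T$. We call it feasible if \eqref{eq:train} holds.

\subsection{The Existing Bound}

Define
\[
w_{ij}=\frac{q_i}{q_i+q_j},\qquad
S^0_{ij}=\frac{T-\sum_{c\notin\{i,j\}}q_c\E_c[\ell]}{q_i+q_j}.
\]
Suppose that $1-p_y(\x)\le a\ell(\x,y)+b$ everywhere, with $a>0$ and $b\ge0$, and let $t_{\max}=\max_{i\ne j}(b+aS^0_{ij})$. Theorem~2 of Cui et al.\ (2025) states that every feasible pair satisfies
\begin{equation}\label{eq:old}
\FI_{i|j}(b+aS^0_{ij})\le a\bar w_{ij}k,\qquad
\FI(\p;t_{\max})\le\frac{ak}{C(C-1)}\sum_{i\ne j}\bar w_{ij}\le ak.
\end{equation}
For cross-entropy, $\ell=-\ln p_y$, their Theorem~B.1 gives
\begin{equation}\label{eq:oldce}
\FI_{i|j}\big(S^0_{ij}-H_1(w_{ij})\big)\le\bar w_{ij}k.
\end{equation}
Their nontriviality assumption on $\tau$ enters the proof of \eqref{eq:old} only to ensure $k>0$, which we assume directly.

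\section{Optimal Bounds on the Pairwise FI}

\subsection{General Losses}

We allow a nonlinear relation between probability and loss.

\begin{assumption}[Probability--loss link]\label{as:link}
The loss is nonnegative and $1-p_y(\x)\le\varphi(\ell(\x,y))$ for all $(\x,y)$. The function $\varphi:[0,\infty)\to[0,1]$ is continuous, non-decreasing, positive on $(0,\infty)$, and tends to $1$.
\end{assumption}

The condition behind \eqref{eq:old} is the case $\varphi(l)=\min\{1,b+al\}$. If such a loss takes negative values, we add $b/a$ to $\ell$ and $\tau$ and set $b=0$, which leaves \eqref{eq:old} unchanged. The smallest loss with link $\varphi$ is
\[
\ell_\varphi(\x,y)=\min\{l\ge0:\varphi(l)\ge1-p_y(\x)\}.
\]
This is cross-entropy for $\varphi(l)=1-e^{-l}$. For $C=2$ and $\varphi(l)=\sigma(l-1)$ it is the hinge loss.

Table~\ref{tab:def} defines an \emph{adjusted loss} $Z\ge0$ for each observation $(\hat\x,\hat y)$, a map $\psi$ back to the scale of the loss, and a concave function $A_\kappa$. The value $A_\kappa(m)$ will be the most that a class with mean adjusted loss $m$ can contribute to $G_{ij}(\kappa)+1$.

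\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
\hline
 & KL divergence & Wasserstein distance\\
\hline
$Z$ & $k\big(e^{\ell(\hat\x,\hat y)/k}-1\big)$ &
$\sup_{\x,y}\{\ell(\x,y)-k\|\x-\hat\x\|-k\gamma\mathbb I(y\ne\hat y)\}$\\
$\psi(z)$ & $k\ln(1+z/k)$ & $z$\\
$g_\kappa(z)$, $z\ge0$ & $\exp\big(\varphi(\psi(z))/\kappa\big)$ & $\sup_{d\ge0}\{\varphi(z+kd)-\kappa d\}$\\
$A_\kappa(m)$ & $\kappa\ln\widehat g_\kappa(m)$ & $\widehat g_\kappa(m)$\\
\hline
\end{tabular}
\caption{Quantities that define the optimal bound.}
\label{tab:def}
\end{table}

The budget left for the pair $(i,j)$ is
\[
s_{ij}=\frac{\psi^{-1}(T)-\sum_{c\notin\{i,j\}}q_c\E_c[Z]}{q_i+q_j},\qquad S_{ij}=\psi(s_{ij}).
\]
For two classes, $S_{ij}=S^0_{ij}=T$.

\begin{lemma}\label{lem:budget}
Let $\ell\ge0$. The pair $(k,\B)$ is feasible if and only if $\E_{\Ph}[Z]\le\psi^{-1}(T)$. In that case,
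\[
w_{ij}\E_i[Z]+(1-w_{ij})\E_j[Z]\le s_{ij}\qquad\text{and}\qquad S_{ij}\le S^0_{ij}.
\]
Under KL, we also have $S_{ij}\le T-k\ln(q_i+q_j)$.
\end{lemma}

For balanced classes, the last bound is $T+k\ln(C/2)$. In contrast, $S^0_{ij}$ is at least $C/2$ times the slack $T-\E_{\Ph}[\ell]$.

We now divide the budget between the two classes in the least favorable way. Define
\begin{align}
\Phi(\kappa;w,s)&=\sup\big\{A_\kappa(m_1)+A_\kappa(m_2)-1:\ m_1,m_2\ge0,\ w_1m_1+w_2m_2\le s\big\},\label{eq:phi}\\
K(t;w,s)&=\inf\{\kappa>0:\Phi(\kappa;w,s)\le t\}.\label{eq:K}
\end{align}
Problem \eqref{eq:phi} is a concave maximization in two variables, whatever the sample size and feature dimension.

\begin{theorem}[Optimal pairwise bound]\label{thm:main}
Let $D$ be either divergence, and let Assumption~\ref{as:link} hold.
\begin{enumerate}[(a)]
\item (Validity) Every feasible instance satisfies
\[
\FI_{i|j}(t)\le K(t;w_{ij},s_{ij})\qquad\text{for all }i\ne j\text{ and }t\in\R.
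\]
\item (Optimality) Fix $C\ge2$, $k>0$, rational class frequencies, a pair $i\ne j$, and $s>0$. For every $t$, the supremum of $\FI_{i|j}(t)$ over feasible instances with loss $\ell_\varphi$ and $s_{ij}=s$ equals $K(t;w_{ij},s)$.
\item (Comparison) If $\varphi(l)\le b+al$ for all $l\ge0$, then $K(b+a\psi(s);w,s)\le a\bar wk$. If $\varphi(l)=1-e^{-l}$, then $K(\psi(s)-H_1(w);w,s)\le\bar wk$. Hence (a) implies \eqref{eq:old} and \eqref{eq:oldce}.
\end{enumerate}
\end{theorem}

Part (b) includes the case $K=+\infty$. Thus Theorem~\ref{thm:main} also identifies the targets at which a finite guarantee in terms of $(k,w_{ij},s_{ij})$ exists.

\begin{remark}[A case in which the earlier coefficient is exact]
Take the Wasserstein distance, $\varphi(l)=\min\{1,b+al\}$, $w=1/2$, and $t_0=b+as<1$. With $\lambda=\min\{1,\kappa/(ak)\}$, the function $g_\kappa(z)=1-\lambda(1-b-az)_+$ is concave. Hence $\Phi=1-2\lambda(1-t_0)$ and $K(t_0)=ak/2$. Here the coefficient in \eqref{eq:old} is optimal at $t_0$, and Theorem~\ref{thm:main} extends the guarantee down to the target $2t_0-1$.
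\end{remark}

\subsection{Cross-Entropy under Kullback--Leibler Divergence}

For cross-entropy, the concave majorant can be analyzed explicitly. Fix $w$ and $s>0$, and let
\begin{equation}\label{eq:tstar}
\alpha=\frac k{1+k},\qquad S=\psi(s),\qquad t_*=1-e^{H_\alpha(w)-S},\qquad
v_*=\frac{(1-t_*)\,\bar w^\alpha}{w_1^\alpha+w_2^\alpha}.
\end{equation}
We write $t_*^{ij}$ for the value of $t_*$ at $(w_{ij},s_{ij})$.

\begin{theorem}[R\'enyi threshold]\label{thm:kl}
Let $D$ be the KL divergence and $\varphi(l)=1-e^{-l}$.
\begin{enumerate}[(a)]
\item $K(t_*;w,s)\le\alpha$. Consequently, every feasible cross-entropy instance satisfies
\[
\FI_{i|j}\big(1-e^{H_\alpha(w_{ij})-S_{ij}}\big)\le\frac k{1+k}.
\]
\item If $v_*<1$, then $K(t;w,s)=+\infty$ for $t<t_*$, and $K(t_*;w,s)$ is the unique $\kappa>0$ with
\begin{equation}\label{eq:root}
\kappa\big(1-e^{-(1-v_*)/\kappa}\big)=kv_*\big(1-v_*^{1/k}\big).
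\end{equation}
\item $K(0;w,s)$ is finite if and only if $S\le H_\alpha(w)$.
\end{enumerate}
\end{theorem}

The target $t_*^{ij}$ never exceeds the target in \eqref{eq:oldce}, because $S_{ij}\le S^0_{ij}$, $H_\alpha\ge H_1$, and $1-e^{-z}\le z$. It is also always below $1$, the value from which every classifier has zero FI. The ratio of the earlier bound $\bar wk$ to $k/(1+k)$ is unbounded in $k$. In Example~\ref{ex:one}, $e^{H_{1/2}(0.9)}=1.6$, so $t_*=1-1.6e^{-0.4}$ and $v_*=1.2e^{-0.4}$. Equation \eqref{eq:root} then gives $\kappa\approx0.4324$.

\subsection{Cross-Entropy under Wasserstein Distance}\label{sec:wass}

Theorem~\ref{thm:main}(b) ranges over all feature spaces. The tractable Wasserstein models of Cui et al.\ (2025) for cross-entropy use $\mathcal X=\R^M$. There, feasibility also limits the slope of the log-odds, and a smaller bound holds. For $v\in(0,1)$ and $\lambda>0$, define
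\[
J_\lambda(v)=\sup_{d\ge0}\{\sigma(\logit v+d)-\lambda d\}.
\]
We have $J_\lambda(v)\ge v$, with equality for $\lambda\ge1/4$ because $\sigma'\le1/4$. Put
\[
\rho=e^{-k\gamma},\qquad \nu=1+(C-2)\rho,\qquad z_0=\ln\big(1+(C-1)\rho\big).
\]
On $[z_0,\infty)$, let $g_1(z)=J_{\kappa/k}(1-e^{-z})$ and $g_2(z)=J_{\kappa/k}(1-\nu e^{-z})$. Define
\begin{equation}\label{eq:philin}
\Phi^\circ(\kappa;w,s)=\sup\big\{\widehat g_1(m_1)+\widehat g_2(m_2)-1:\ m_1,m_2\ge z_0,\ w_1m_1+w_2m_2\le s\big\},
\end{equation}
and define $K^\circ$ from $\Phi^\circ$ as in \eqref{eq:K}.

\begin{theorem}[Optimal bound on the full feature space]\label{thm:wass}
Consider cross-entropy under the Wasserstein distance with $\mathcal X=\R^M$ and any $\gamma\ge0$.
\begin{enumerate}[(a)]
\item For every norm, every feasible instance satisfies $\FI_{i|j}(t)\le K^\circ(t;w_{ij},s_{ij})$ for all $t$.
\item Fix $C$, $k$, $\gamma$, rational class frequencies, a pair $i\ne j$, and $s>z_0$. For every $t$, the supremum of $\FI_{i|j}(t)$ over feasible instances with $s_{ij}=s$ equals $K^\circ(t;w_{ij},s)$. The $\ell_1$ norm on $\R^C$ suffices.
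\item In every feasible instance, $\FI_{i|j}(t)$ is either infinite or at most $k/4$, and
\[
\FI_{i|j}\big(1-\nu^{1-w_{ij}}e^{H_1(w_{ij})-s_{ij}}\big)\le k/4.
\]
\end{enumerate}
\end{theorem}

Part (c) divides the bound in \eqref{eq:oldce} by a factor between $2$ and $4$, at a target that is no larger. The factor $\nu$ records that protection against label changes forces some probability onto the other $C-2$ classes.

\section{Optimal Order of the Multi-Class FI}

\subsection{Upper Bounds}

Averaging the pairwise bounds ignores the fact that the probabilities of one observation sum to one. To use this fact, we work with the mean probabilities
\[
u_i=\E_i[p_i],\qquad \pi_{ij}=\E_j[p_i],\qquad\text{which satisfy}\quad\sum_{i:\,i\ne j}\pi_{ij}\le1.
\]
Under KL, let $\Lambda=1$. Under the Wasserstein distance, let $\Lambda>0$ be any upper bound on $\max_{c,c'}\|\bb_c-\bb_{c'}\|_*$. For cross-entropy on $\R^M$, feasibility allows $\Lambda=k$.

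\begin{proposition}\label{prop:conf}
Under either divergence, if $t\in[0,1)$ and $t+u_i>\pi_{ij}$, then
\[
\FI_{i|j}(t)\le\frac{\Lambda(1-t)}{\ln\big((t+u_i)/\pi_{ij}\big)}.
\]
\end{proposition}

Most pairs have $\pi_{ij}=O(1/C)$, so the denominator is typically about $\ln C$. The bounds of Section~4 control the remaining pairs.

\begin{theorem}[Multi-class bounds]\label{thm:multi}
Consider a feasible instance with $C\ge3$ and arbitrary class frequencies.
\begin{enumerate}[(a)]
\item (General losses) In the setting of \eqref{eq:old}, under either divergence, if $t_{\max}<1$, then
\[
\FI(\p;t_{\max})\le\frac{\Lambda(1-t_{\max})+ak}{\ln(C-1)}.
\]
\item (Cross-entropy, KL) If $t\in[0,1)$ and $t\ge\max_{i\ne j}t_*^{ij}$, then
\[
\FI(\p;t)\le\min\Big\{\frac k{1+k},\ \frac{3.5\,k}{1+k\ln C}\Big\}.
\]
\item (Cross-entropy, Wasserstein on $\R^M$) Let $t\in[0,1)$ and $\bar L=C^{-1}\sum_c\E_c[\ell]$. Then $\FI(\p;t)$ is either infinite or satisfies
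\[
\FI(\p;t)\le\min\Big\{\frac k4,\ \Big(1-t+\frac{\bar L+1/e}4\Big)\frac k{\ln(C-1)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) has the hypotheses and the target of \eqref{eq:old}, whose multi-class bound is never below $ak/2$. The excluded case $t_{\max}\ge1$ is trivial. In part (c), the value is infinite exactly when some pair misses the target under the empirical distribution itself.

\subsection{Matching Lower Bounds}

Fix $k,T>0$. Consider all feasible cross-entropy instances with these parameters and $C\ge3$ equally frequent classes. Let $V^{\rm KL}_C(t)$ be the supremum of $\FI(\p;t)$ over the KL instances with $t\ge\max_{i\ne j}t_*^{ij}$. Let $V^{\rm W}_C(t)$ be its supremum over the Wasserstein instances with $\mathcal X=\R^M$ and $\FI(\p;t)<\infty$, where the dimension, the norm, and $\gamma$ are free.

\begin{theorem}[Worst-case multi-class FI]\label{thm:sharp}
In the following, $o(1)$ refers to $C\to\infty$ with $k,T,t$ fixed.
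\begin{enumerate}[(a)]
\item Let $t\in[0,1)$ and $t\ge1-2e^{-T}$. Then $V^{\rm KL}_C(t)=(1-t+o(1))/\ln C$. Moreover, there is $c>0$, depending only on $t$ and $T$, such that for all $k$ and $C$,
\[
\frac{c\,k}{1+k\ln C}\le V^{\rm KL}_C(t)\le\frac{3.5\,k}{1+k\ln C}.
\]
\item For $t\in(0,1)$, $V^{\rm W}_C(t)=(1-t+o(1))\,k/\ln C$.
\item $V^{\rm W}_C(0)=(1+T/4+o(1))\,k/\ln C$.
\item For $t\in(-1,0)$,
\[
\frac k4\min\Big\{1,\frac T{\ln(1/|t|)}\Big\}-o(1)\le V^{\rm W}_C(t)\le\frac k4.
\]
\end{enumerate}
\end{theorem}

The condition $t\ge1-2e^{-T}$ in (a) cannot be relaxed. For balanced classes the average of the $s_{ij}$ is at least $\psi^{-1}(T)$, so otherwise no instance qualifies. For $t=T<1$, the instances that prove (b) have $t_{\max}=T$. Hence the rate $1/\ln C$ in Theorem~\ref{thm:multi}(a) is optimal.

The term $T/4$ in (c) has a simple explanation. The budget can pay for a share $T/\ln C$ of the classes to be predicted at chance level. Such a class can meet the target zero with no slack, and then its pairs have FI equal to $k/4$. A positive target gives these pairs slack, and the term disappears.

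\section{Conclusion}

We have determined the best bound on the pairwise FI in terms of the training fragility, the class proportions, and the pair budget. We have also found the worst-case order of the multi-class FI for cross-entropy. The results suggest two points for practice. Under KL, reducing $k$ changes the order of the multi-class guarantee only when $k$ is below about $1/\ln C$. Also, at nonnegative targets, the FI values of tasks with very different numbers of classes are on different scales.

Like \eqref{eq:old}, our results concern the empirical distribution and all feasible pairs. Smaller bounds may hold for exact minimizers over a particular parameter set, or for a particular norm in Theorem~\ref{thm:wass}. We have not determined the limit in Theorem~\ref{thm:sharp}(d) when $T<\ln(1/|t|)$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
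\item Agarwal S (2014) Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{J. Machine Learning Res.} 15.
\item Aumann RJ, Serrano R (2008) An economic index of riskiness. \emph{J. Political Economy} 116(5).
\item Bartlett PL, Jordan MI, McAuliffe JD (2006) Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.} 101(473).
\item Brown DB, Sim M (2009) Satisficing measures for analysis of risky positions. \emph{Management Sci.} 55(1).
\item Campbell LL (1965) A coding theorem and R\'enyi's entropy. \emph{Information and Control} 8(4).
\item Cetinkaya AF, Agirman E, Tekin C (2026) Robust satisficing ensemble: Scalable model aggregation under distribution shifts. arXiv:2611.10895.
\item Chen J, Yang Z, Bao S, Xu Q, Huang Q (2026) Pairwise AUC optimization needs corrective power: A unified view. arXiv:2610.21743.
\item Chu HTM (2026) Concave certificates: Geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311.
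\item Cui Z, Long DZ, Qi J, Yang C, Zhan R (2025) Fragility-aware classification for risk characterization and robust learning. arXiv:2502.13024. Numbering refers to the revised version with this title.
\item Donsker MD, Varadhan SRS (1975) Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28(1).
\item Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58(301).
\item Kemperman JHB (1968) The general moment problem, a geometric approach. \emph{Ann. Math. Statist.} 39(1).
\item Kot{\l}owski W, Dembczy\'nski K, H\"ullermeier E (2011) Bipartite ranking through minimization of univariate loss. \emph{Proc. ICML}.
\item Li T, Beirami A, Sanjabi M, Smith V (2023) On tilted losses in machine learning: Theory and applications. \emph{J. Machine Learning Res.} 24.
\item Long DZ, Sim M, Zhou M (2023) Robust satisficing. \emph{Oper. Res.} 71(1).
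\item Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Programming} 171.
\item Shafieezadeh-Abadeh S, Mohajerin Esfahani P, Kuhn D (2015) Distributionally robust logistic regression. \emph{Proc. NeurIPS}.
\item Sypherd T, Diaz M, Cava JK, Dasarathy G, Kairouz P, Sankar L (2022) A tunable loss function for robust classification: Calibration, landscape, and generalization. \emph{IEEE Trans. Inform. Theory} 68(9).
\item Yang C, et al.\ (2023) Fragility index: A new approach for binary classification. \emph{Proc. ACM SIGKDD}.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Mathematical Proof}

We use two standard identities. Let $\mathbb P_0$ have finite support, let $f$ be measurable and bounded below, and let $\kappa>0$. Then
\begin{equation}\label{eq:dual}
\sup_{\mathbb P}\{\E_{\mathbb P}[f]-\kappa D(\mathbb P,\mathbb P_0)\}=
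\begin{cases}
\kappa\ln\E_{\mathbb P_0}[e^{f/\kappa}]&\text{(KL)},\\
\E_{\hat\xi\sim\mathbb P_0}\big[\sup_\xi\{f(\xi)-\kappa c(\xi,\hat\xi)\}\big]&\text{(Wasserstein with cost $c$)}.
\end{cases}
\end{equation}
The first is the variational formula of Donsker and Varadhan (1975). The second follows by optimizing the transport of each atom separately; see Mohajerin Esfahani and Kuhn (2018).

The ranking error equals $[1-p_i(\x^i)]+p_i(\x^j)-1$. The nominal pair distribution is a product and the pair cost is additive. Hence \eqref{eq:dual} gives, under KL and the Wasserstein distance respectively,
\begin{align}
G_{ij}(\kappa)+1&=\kappa\ln\E_i\big[e^{(1-p_i)/\kappa}\big]+\kappa\ln\E_j\big[e^{p_i/\kappa}\big],\label{eq:Gkl}\\
G_{ij}(\kappa)+1&=\E_i\Big[\sup_{\x\in\mathcal X}\{1-p_i(\x)-\kappa\|\x-\hat\x\|\}\Big]
+\E_j\Big[\sup_{\x\in\mathcal X}\{p_i(\x)-\kappa\|\x-\hat\x\|\}\Big].\label{eq:Gw}
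\end{align}
Since $G_{ij}$ is non-increasing, $G_{ij}(\kappa)>t$ implies $\FI_{i|j}(t)\ge\kappa$. All lower bounds use this observation.

\subsection{Proof of Lemma~\ref{lem:budget}}

By \eqref{eq:dual}, constraint \eqref{eq:train} reads $\psi(\E_{\Ph}[Z])\le T$. Splitting $\E_{\Ph}[Z]$ by class gives the inequality for $s_{ij}$.

Let $r=q_i+q_j$. The function $\psi$ is concave, and $\psi(Z)\ge\ell$ at every observation. By Jensen's inequality,
\[
T=\psi\Big(rs_{ij}+\sum_{c\notin\{i,j\}}q_c\E_c[Z]\Big)\ge rS_{ij}+\sum_{c\notin\{i,j\}}q_c\E_c[\ell],
\]
which is $S_{ij}\le S^0_{ij}$. Under KL, $Z\ge0$ gives $e^{S_{ij}/k}\le1+(e^{T/k}-1)/r\le e^{T/k}/r$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{(a)} Assumption~\ref{as:link} gives
\[
1-p_i(\x)\le\varphi(\ell(\x,i)),\qquad p_i(\x)\le1-p_j(\x)\le\varphi(\ell(\x,j)).
\]
Under KL, $\ell=\psi(Z)$ at each observation, so both integrands in \eqref{eq:Gkl} are at most $g_\kappa(Z)$. Under the Wasserstein distance, $\ell(\x,\hat y)\le Z+k\|\x-\hat\x\|$, so both suprema in \eqref{eq:Gw} are at most $g_\kappa(Z)$. Jensen's inequality gives $\E_c[g_\kappa(Z)]\le\widehat g_\kappa(\E_c[Z])$. With Lemma~\ref{lem:budget},
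\[
G_{ij}(\kappa)\le A_\kappa(\E_i[Z])+A_\kappa(\E_j[Z])-1\le\Phi(\kappa;w_{ij},s_{ij}).
\]
This proves (a).

\textbf{(b)} Write $w=w_{ij}$. We may assume $K(t;w,s)>0$. Fix $\kappa\in(0,K(t;w,s))$, so that $\Phi:=\Phi(\kappa;w,s)>t$. It suffices to find feasible instances with $s_{ij}=s$ and $G_{ij}(\kappa)$ arbitrarily close to $\Phi$. Let $\eta\in(0,1)$.

\emph{Step 1: distributions of the adjusted loss.} The value $\widehat g_\kappa(m)$ is the supremum of $\E[g_\kappa(Y)]$ over finitely valued $Y\ge0$ with mean $m$. Choose $(m_1,m_2)$ nearly optimal in \eqref{eq:phi}, and choose $Y_1,Y_2$ nearly optimal for these means. Mix each $Y_c$ with a small mass at $0$. Since $s>0$, the budget constraint becomes strict. Next raise all values slightly, which does not decrease $g_\kappa$, and round the probabilities to rational numbers.

As $g_\kappa$ is bounded, and at least $1$ under KL, these changes cost arbitrarily little. We obtain $Y_1,Y_2$ with finitely many positive values, rational probabilities, and $w_1\E[Y_1]+w_2\E[Y_2]<s$. The objective of \eqref{eq:phi}, with $\E[g_\kappa(Y_c)]$ in place of $\widehat g_\kappa(m_c)$, is at least $\Phi-\eta$.

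Take $N$ observations with the given class frequencies. For a suitable $N$, we can attach numbers $z_n$ to the observations of classes $i$ and $j$ so that their empirical laws are those of $Y_1$ and $Y_2$.

\emph{Step 2: probability vectors.} For an observation $n$ of class $i$ or $j$ and a level $l>0$, let $P_n(l)$ be a strictly positive probability vector with mass $1-(1-\eta)\varphi(l)$ on the class of $n$ and at least $(1-\eta)^2\varphi(l)$ on the other class of the pair. At this vector, the loss $\ell_\varphi$ for the label of $n$ is at most $l$. The quantity that enters \eqref{eq:Gkl} or \eqref{eq:Gw}, namely $1-p_i$ for class $i$ and $p_i$ for class $j$, is at least $\varphi(l)-2\eta$. For observations of other classes, $P_n(\cdot)$ is the uniform vector.

\emph{Step 3: features under KL.} Let $\B$ be the $C\times C$ identity and $\hat\x_n=\ln P_n(z_n)$, coordinatewise. Then $Z\le z_n$ for the observations of classes $i$ and $j$, and \eqref{eq:Gkl} gives $G_{ij}(\kappa)\ge\Phi-5\eta$.

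\emph{Step 4: features under the Wasserstein distance.} For classes $i$ and $j$, continuity of $\varphi$ gives $d_n>0$ with $\varphi(z_n+kd_n)-\kappa d_n\ge g_\kappa(z_n)-\eta$. For other classes set $d_n=1$. In $\R^{2N}$ with the $\ell_1$ norm, let $\mathcal X$ consist of the points
\[
\hat\x_n=\Delta\ee_n,\qquad \x_n'=\Delta\ee_n+d_n\ee_{N+n},\qquad n\in[N].
\]
They are linearly independent. Hence some $\B$ has $\p(\hat\x_n)=P_n(z_n)$ and $\p(\x'_n)=P_n(z_n+kd_n)$ for all $n$.

The largest loss on $\mathcal X\times[C]$ is finite and does not depend on $\Delta$. Choose $k\Delta$ and $k\gamma$ larger than it. In the supremum that defines $Z$, it is then never useful to change the label or to move to a point with another index. For classes $i$ and $j$,
\[
Z=\max\{\ell_\varphi(\hat\x_n,\hat y_n),\ \ell_\varphi(\x'_n,\hat y_n)-kd_n\}\le z_n.
\]
Evaluating the suprema in \eqref{eq:Gw} at $\x'_n$ gives $G_{ij}(\kappa)\ge\Phi-7\eta$.

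\emph{Step 5: feasibility.} In both cases set $T=\psi\big((q_i+q_j)s+\sum_{c\notin\{i,j\}}q_c\E_c[Z]\big)$. Then $s_{ij}=s$, and the instance is feasible by Lemma~\ref{lem:budget}. Letting $\eta\to0$ proves (b).

\textbf{(c)} We first show that if $\varphi(l)\le\mu_0+\mu l$ for all $l\ge0$ and $0<\mu k\le\kappa$, then
\begin{equation}\label{eq:affine}
A_\kappa(m)\le\mu_0+\mu\psi(m).
\end{equation}
Under KL, $g_\kappa(z)\le e^{\mu_0/\kappa}(1+z/k)^{\mu k/\kappa}$. Under the Wasserstein distance, $g_\kappa(z)\le\mu_0+\mu z$. Both right-hand sides are concave, so they also bound $\widehat g_\kappa$. This gives \eqref{eq:affine}.

If $\varphi(l)\le b+al$, then $\varphi(l)\le1-w_c+w_c(b+al)$ for $c=1,2$, because $\varphi\le1$. Apply \eqref{eq:affine} to $m_c$ with $\mu=aw_c$ and $\kappa=a\bar wk$, and add the two inequalities. By concavity of $\psi$,
\[
A_\kappa(m_1)+A_\kappa(m_2)-1\le b+a\big(w_1\psi(m_1)+w_2\psi(m_2)\big)\le b+a\psi(s).
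\]
For cross-entropy, use the tangent inequality $1-e^{-l}\le1-w_c+w_c\ln w_c+w_cl$ with $\kappa=\bar wk$. The same sum is then at most $\psi(s)-H_1(w)$.

Finally, $S_{ij}\le S_{ij}^0$ and FI is non-increasing in its target. Hence \eqref{eq:old} and \eqref{eq:oldce} follow. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

In the variable $\zeta=1+z/k\ge1$, the function $g_\kappa$ becomes $f(\zeta)=\exp((1-\zeta^{-k})/\kappa)$. Problem \eqref{eq:phi} becomes
\[
\Phi(\kappa)=\sup\big\{\kappa\ln\widehat f(\zeta_1)+\kappa\ln\widehat f(\zeta_2)-1:\ \zeta_1,\zeta_2\ge1,\ w_1\zeta_1+w_2\zeta_2\le e^{S/k}\big\}.
\]
We have $f'/f=k\zeta^{-k-1}/\kappa$, and $f''$ has the sign of $\alpha\zeta^{-k}-\kappa$. Thus $f$ is strictly convex on $[1,\zeta_0]$ and concave on $[\zeta_0,\infty)$, where $\zeta_0=\max\{1,(\alpha/\kappa)^{1/k}\}$.

\textbf{(a)} Since $\alpha/k=1-\alpha$, H\"older's inequality gives, for $v_1,v_2>0$,
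\[
w_1^\alpha+w_2^\alpha=\sum_c\big(w_cv_c^{-1/k}\big)^\alpha v_c^{1-\alpha}
\le\Big(\sum_cw_cv_c^{-1/k}\Big)^\alpha(v_1+v_2)^{1-\alpha}.
\]
Therefore
\begin{equation}\label{eq:holder}
w_1v_1^{-1/k}+w_2v_2^{-1/k}\le e^{S/k}\quad\Longrightarrow\quad v_1+v_2\ge e^{H_\alpha(w)-S}=1-t_*.
\end{equation}
For $\kappa=\alpha$ the function $f$ is concave. The objective is then $1-v_1-v_2$ with $v_c=\zeta_c^{-k}$, and \eqref{eq:holder} gives $\Phi(\alpha)\le t_*$.

\textbf{(b)} Let $v_c=(1-t_*)w_c^\alpha/(w_1^\alpha+w_2^\alpha)$ and $\zeta_c^*=v_c^{-1/k}$. Then $\max_cv_c=v_*<1$, so $\zeta_c^*>1$. Substitution shows that
\[
w_1\zeta_1^*+w_2\zeta_2^*=e^{S/k},\qquad v_1+v_2=1-t_*,\qquad kv_c^{1+1/k}=\mu w_c\quad(c=1,2)
\]
for a common $\mu>0$. Evaluating the objective at $(\zeta_1^*,\zeta_2^*)$ gives $\Phi(\kappa)\ge t_*$ for every $\kappa$. Hence $K(t)=+\infty$ for $t<t_*$. The inequality $\Phi(\kappa)\ge t_*$ is strict unless both $\zeta_c^*$ are \emph{contact points}, that is, points where $\widehat f=f$.

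We claim that $\zeta>1$ is a contact point if and only if
\begin{equation}\label{eq:contact}
f(\zeta)-f'(\zeta)(\zeta-1)\ge f(1)=1,
\end{equation}
and that the tangent at a contact point majorizes $f$. At a contact point, a supporting line of $\widehat f$ must be the tangent of $f$. Evaluating it at $1$ gives \eqref{eq:contact}.

Conversely, assume \eqref{eq:contact}. Strict convexity excludes $\zeta\le\zeta_0$. So the tangent at $\zeta$ majorizes $f$ on $[\zeta_0,\infty)$. On $[1,\zeta_0]$, the function $f$ minus the tangent is convex and nonpositive at both ends, hence nonpositive. This proves the claim.

The left side of \eqref{eq:contact} has derivative $-f''(\zeta)(\zeta-1)\ge0$ on $[\zeta_0,\infty)$. Thus every point to the right of a contact point is a contact point. Both $\zeta^*_c$ are therefore contact points exactly when \eqref{eq:contact} holds at $\zeta=v_*^{-1/k}$, which rearranges to
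\begin{equation}\label{eq:rootineq}
\kappa\big(1-e^{-(1-v_*)/\kappa}\big)\ge kv_*\big(1-v_*^{1/k}\big).
\end{equation}
In that case, the tangent bound and $\ln(1+z)\le z$ give
\[
\kappa\ln\widehat f(\zeta_c)\le1-v_c+\mu w_c(\zeta_c-\zeta_c^*)\qquad\text{for all }\zeta_c\ge1.
\]
Summing over $c$ shows $\Phi(\kappa)\le t_*$. So $\Phi(\kappa)\le t_*$ is equivalent to \eqref{eq:rootineq}.

The left side of \eqref{eq:rootineq} increases strictly from $0$ to $1-v_*$ as $\kappa$ ranges over $(0,\infty)$. The right side is positive and at most $v_*\ln(1/v_*)<1-v_*$. Hence \eqref{eq:root} has a unique root, and it equals $K(t_*)$.

\textbf{(c)} If $S\le H_\alpha(w)$, then $t_*\le0$ and (a) applies. Otherwise $t_*>0$, so $v_*<1$ and (b) applies. \qed

\subsection{Proof of Theorem~\ref{thm:wass}}

The gradient of the log-odds is
\begin{equation}\label{eq:grad}
\nabla\logit p_i(\x)=\sum_{c\ne i}\frac{p_c(\x)}{1-p_i(\x)}(\bb_i-\bb_c).
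\end{equation}
This is a convex combination of the differences $\bb_i-\bb_c$. If their dual norms are at most $\Lambda$, then $\logit p_i$ and $\logit(1-p_i)$ are $\Lambda$-Lipschitz. For any $\mathcal X\subseteq\R^M$, \eqref{eq:Gw} then gives
\begin{equation}\label{eq:GJ}
G_{ij}(\kappa)\le\E_i[J_{\kappa/\Lambda}(1-p_i)]+\E_j[J_{\kappa/\Lambda}(p_i)]-1.
\end{equation}

We next recall the form of feasibility on $\R^M$ (Cui et al.\ 2025, Proposition~B.2). Since $\ell(\x,y)\ge(\bb_c-\bb_y)^T\x$, the adjusted loss is infinite unless $\|\bb_c-\bb_y\|_*\le k$ for all $c,y$. Under this condition, $\nabla\ell(\x,y)=\sum_cp_c(\x)(\bb_c-\bb_y)$ has dual norm at most $k$. Moving the features is then useless, and
\begin{equation}\label{eq:Zlin}
Z=\max\Big\{-\ln p_{\hat y}(\hat\x),\ \max_{c\ne\hat y}\big(-\ln p_c(\hat\x)\big)-k\gamma\Big\}.
\end{equation}

\textbf{(a)} By \eqref{eq:Zlin}, each observation has $p_{\hat y}\ge e^{-Z}$ and $p_c\ge\rho e^{-Z}$ for $c\ne\hat y$. Summing over the classes gives $Z\ge z_0$. In class $i$ we have $1-p_i\le1-e^{-Z}$. In class $j$ we have $p_i\le1-\nu e^{-Z}$. The function $J_\lambda$ is non-decreasing. So \eqref{eq:GJ} with $\Lambda=k$, Jensen's inequality, and Lemma~\ref{lem:budget} give
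\[
G_{ij}(\kappa)\le\E_i[g_1(Z)]+\E_j[g_2(Z)]-1\le\Phi^\circ(\kappa;w_{ij},s_{ij}).
\]

\textbf{(b)} We use the following \emph{coordinate model}. Take $\R^C$ with the $\ell_1$ norm and $\bb_c=k\ee_c$, so that $\|\bb_c-\bb_{c'}\|_\infty=k$ for $c\ne c'$. Any strictly positive probability vector $P$ is realized at $\hat\x=k^{-1}\ln P$. A move by $\pm(d/k)\ee_i$ changes $\logit p_i$ by $\pm d$. Hence \eqref{eq:GJ} holds with equality for $\Lambda=k$ and all pairs.

Apply Step 1 of the proof of Theorem~\ref{thm:main}(b) to \eqref{eq:philin}, with $z_0$ in place of $0$. This is valid because $g_1,g_2$ are bounded and non-decreasing and $s>z_0$. It attaches a number $z>z_0$ to each observation of classes $i$ and $j$. Assign probability vectors as follows.
\begin{itemize}
\item In class $i$, let $p_i=e^{-z}$ and divide the rest equally.
\item In class $j$, let $p_j=e^{-z}$, $p_c=\rho e^{-z}$ for $c\notin\{i,j\}$, and $p_i=1-\nu e^{-z}$.
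\item In the other classes, use the uniform vector.
\end{itemize}
In the first two cases, $z>z_0$ ensures that all wrong-class probabilities are at least $\rho e^{-z}$. Thus $Z=z$ by \eqref{eq:Zlin}. It follows that $G_{ij}(\kappa)=\E_i[g_1(Z)]+\E_j[g_2(Z)]-1$, which is arbitrarily close to $\Phi^\circ(\kappa;w_{ij},s)$. Choose $T$ as in Step 5 and conclude as before.

\textbf{(c)} Taking $\mathbb Q=\Ph_i\otimes\Ph_j$ shows that $G_{ij}(\kappa)\ge\E_j[p_i]-\E_i[p_i]$ for all $\kappa$. By \eqref{eq:GJ}, equality holds at $\kappa=k/4$. So $\FI_{i|j}(t)$ is at most $k/4$ if $\E_j[p_i]-\E_i[p_i]\le t$, and is infinite otherwise.

Let $w=w_{ij}$, $m_1=\E_i[Z]$, and $m_2=\E_j[Z]$. By the probability bounds in (a) and Jensen's inequality, $\E_j[p_i]-\E_i[p_i]\le1-e^{-m_1}-\nu e^{-m_2}$. The weighted arithmetic--geometric mean inequality gives
\[
e^{-m_1}+\nu e^{-m_2}\ge\Big(\frac{e^{-m_1}}{w_1}\Big)^{w_1}\Big(\frac{\nu e^{-m_2}}{w_2}\Big)^{w_2}\ge\nu^{1-w}e^{H_1(w)-s_{ij}}.
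\]
This proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:conf}}

Let $\lambda=\kappa/\Lambda$ and $\Gamma_\lambda(v)=\lambda\ln(1-v+ve^{1/\lambda})$, which is concave in $v$. We claim that under both divergences,
\begin{equation}\label{eq:Gamma}
G_{ij}(\kappa)\le\Gamma_\lambda(1-u_i)+\Gamma_\lambda(\pi_{ij})-1.
\end{equation}
Under KL, this follows from \eqref{eq:Gkl} and the inequality $e^{v/\lambda}\le1-v+ve^{1/\lambda}$ on $[0,1]$.

Under the Wasserstein distance, note that $\logit v'-\logit v\ge\ln(v'/v)$ for $v'\ge v$. Hence
\[
J_\lambda(v)\le\max_{v\le v'\le1}\{v'-\lambda\ln(v'/v)\}=\max\{v,\ 1+\lambda\ln v\}\le\Gamma_\lambda(v).
\]
The equality holds because the maximand is convex in $v'$. The last inequality holds because $1-v+ve^{1/\lambda}$ is at least $e^{v/\lambda}$ and at least $ve^{1/\lambda}$. Now \eqref{eq:GJ} and Jensen's inequality give \eqref{eq:Gamma}.

Let $h=1-e^{-1/\lambda}$. Exponentiating \eqref{eq:Gamma} yields
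\[
e^{(G_{ij}(\kappa)-t)/\lambda}\le(1-u_ih)\big(e^{-t/\lambda}+h\,\pi_{ij}e^{(1-t)/\lambda}\big).
\]
By convexity, $e^{-t/\lambda}\le1-th$ for $t\in[0,1]$. Choose $\lambda=(1-t)/\ln((t+u_i)/\pi_{ij})$, so that $\pi_{ij}e^{(1-t)/\lambda}=t+u_i$. The right side is then at most $(1-u_ih)(1+u_ih)\le1$. Thus $G_{ij}(\Lambda\lambda)\le t$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Let $t\in[0,1)$, and write
\[
F_{ij}=\FI_{i|j}(t),\qquad n=\ln(C-1),\qquad x_i=\ln_+\frac1{t+u_i},\qquad y_{ij}=\ln_+\big((C-1)\pi_{ij}\big).
\]
Suppose that all $F_{ij}$ are at most a finite number $F_0$. We have $\ln((t+u_i)/\pi_{ij})\ge n-x_i-y_{ij}$. Proposition~\ref{prop:conf} therefore gives
\begin{equation}\label{eq:key}
(n-x_i-y_{ij})F_{ij}\le\Lambda(1-t),
\end{equation}
which is trivial when the bracket is not positive. Consequently,
\begin{equation}\label{eq:key2}
nF_{ij}\le\Lambda(1-t)+F_0(x_i+y_{ij}).
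\end{equation}
The average of $(C-1)\pi_{ij}$ over ordered pairs is at most $1$. Since $\ln_+z\le z/e$, the average of $y_{ij}$ is at most $1/e$.

Suppose in addition that $x_i\le\bar x$ for all classes but at most one. The pairs whose first index is the exceptional class form a share $1/C$ of all pairs, and we bound them by $F_0$. As $n/C\le1/e$, averaging \eqref{eq:key2} gives
\begin{equation}\label{eq:key3}
n\,\FI(\p;t)\le\Lambda(1-t)+F_0(\bar x+2/e).
\end{equation}

\textbf{(a)} Let $t=t_{\max}$. By \eqref{eq:old} we may take $F_0=ak$. Constraint \eqref{eq:train} at $\mathbb P=\Ph$ gives $S^0_{ij}\ge w_{ij}\E_i[\ell]+(1-w_{ij})\E_j[\ell]$. Hence, for every pair,
\[
t\ge w_{ij}(1-u_i)+(1-w_{ij})(1-u_j)\ge1-\max\{u_i,u_j\}>0.
\]
So $t+u_i\ge1$ for all classes but at most one. Apply \eqref{eq:key3} with $\bar x=0$, and use $2/e<1$.

\textbf{(b)} By Theorem~\ref{thm:kl}(a) we may take $F_0=\alpha$, which is the first bound. Jensen's inequality gives $u_c^{-1/k}\le\E_c[p_c^{-1/k}]=1+\E_c[Z]/k$. By Lemma~\ref{lem:budget} and \eqref{eq:holder}, $u_i+u_j\ge1-t_*^{ij}\ge1-t$ for every pair. So all classes but at most one have $u_i\ge(1-t)/2$, and hence $x_i\le\ln2$.

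Now \eqref{eq:key3} gives $n\,\FI(\p;t)\le1+\ln2+2/e<2.5$. Add the inequality $(1+1/k)\FI(\p;t)\le1$ and use $1+n\ge\ln C$. This yields $(1/k+\ln C)\FI(\p;t)\le3.5$.

\textbf{(c)} If $\FI(\p;t)$ is finite, Theorem~\ref{thm:wass}(c) allows $F_0=k/4$, and we take $\Lambda=k$. Jensen's inequality gives $x_i\le-\ln u_i\le\E_i[\ell]$. Averaging \eqref{eq:key2} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\textbf{Upper bounds.} We keep the notation of the preceding proof, with $F_0=\alpha$ under KL and $F_0=k/4$ under the Wasserstein distance. By Markov's inequality, the share of pairs with $y_{ij}>\sqrt n$ is at most $e^{-\sqrt n}$. These pairs contribute $o(1/n)$ to the average, as do the pairs of one exceptional class.

In (a), $x_i\le\ln2$ for all classes but one. In (b), $x_i\le\ln(1/t)$ for all classes. For the remaining pairs, \eqref{eq:key} gives $F_{ij}\le\Lambda(1-t)/(n-\sqrt n-O(1))$, as required.

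In (c), \eqref{eq:key} gives $(n-\sqrt n)F_{ij}\le k+(k/4)\E_i[\ell]$ whenever $y_{ij}\le\sqrt n$. The classes are balanced, so $\E_i[\ell]$ has average at most $T$. This gives the constant $1+T/4$.

The uniform bound in (a) is Theorem~\ref{thm:multi}(b). The upper bound in (d) follows from Theorem~\ref{thm:wass}(c).

\medskip
For the lower bounds we list the probability vectors of each class and realize them in the coordinate model. Observations are repeated as needed to balance the classes.

\medskip
\textbf{Lower bound in (a).} Fix $0<\eta<\min\{e^{-T},(1-t)/3\}$ and let $r=\ln(1/\eta)>T$. Concavity of $z\mapsto1-e^{-z}$ gives
\[
1>\delta_0:=\frac{e^{T/k}-1}{e^{r/k}-1}\ge e^{-r/k}\,\frac{1-e^{-T/k}}{1-e^{-r/k}}\ge\frac Tre^{-r/k}.
\]
Choose a rational $\delta\in[\delta_0/2,\delta_0)$. In each class $j$ and for each $i\ne j$, give a share $\delta/(C-1)$ of the observations a vector with $p_j=\eta$ and $p_i\ge1-2\eta$. Give the remaining observations of class $j$ a vector with $p_j=u_0$, where
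\[
\delta\eta^{-1/k}+(1-\delta)u_0^{-1/k}=e^{T/k}.
\]
Since $\delta<\delta_0$, we have $u_0\in(0,1)$. Every class has $\E_c[Z]=\psi^{-1}(T)$. So the instance is feasible, $S_{ij}=T$, and $t_*^{ij}=1-2e^{-T}\le t$.

For every pair, the ranking error is at least $1-3\eta$ with probability at least $\delta^2/(C-1)$. By \eqref{eq:dual}, $G_{ij}(\kappa)\ge1-3\eta-\kappa\ln((C-1)/\delta^2)$. Therefore
\[
\FI(\p;t)\ge\frac{1-3\eta-t}{\ln(C-1)+2\ln(2r/T)+2r/k}.
\]
Fixing $\eta$ as a function of $t$ and $T$ gives the uniform lower bound. Letting $C\to\infty$ and then $\eta\to0$ gives the leading constant.

\medskip
In the remaining constructions we take $\gamma$ so large that $Z=\ell$ at every observation, which is possible by \eqref{eq:Zlin}. Feasibility then means $\E_{\Ph}[\ell]\le T$. By the proof of Theorem~\ref{thm:wass}(c), FI is finite when $\pi_{ij}-u_i\le t$ for all pairs. Equality in \eqref{eq:GJ} has two consequences.

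\emph{Fact 1.} Fix $u_0\in(0,1)$, $c_0>0$, and $t\in[0,1)$. If $p_i=u_0$ throughout class $i$ and $p_i\ge c_0/C$ throughout class $j$, then $F_{ij}\ge(1-t-o(1))k/\ln C$, uniformly over such pairs.

Indeed, for $\epsilon\in(0,1)$ we have $J_\lambda(v)\ge1-\epsilon-\lambda(\logit(1-\epsilon)-\logit v)_+$. Hence $G_{ij}(\kappa)\ge1-2\epsilon-(\kappa/k)(\ln C+c_1)$, where $c_1>0$ depends only on $\epsilon,u_0,c_0$. So $F_{ij}\ge k(1-2\epsilon-t)/(\ln C+c_1)$, and $\epsilon$ is arbitrary.

\emph{Fact 2.} If $\pi_{ij}-u_i=t$ and some observation of class $i$ has $p_i=1/2$, then $F_{ij}=k/4$.

Indeed, $J_\lambda(v)\ge v$ for all $v$, and $J_\lambda(1/2)>1/2$ for $\lambda<1/4$ because $\sigma'(0)=1/4$. So $G_{ij}(\kappa)>t$ for $\kappa<k/4$, while $G_{ij}(k/4)=t$.

\medskip
\textbf{Lower bound in (b).} Give each observation probability $e^{-T}$ on its own class and divide the rest equally. Every loss equals $T$. For large $C$ we have $\pi_{ij}<u_i$, so FI is finite. Fact~1 applies to every pair.

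\medskip
\textbf{Lower bound in (c).} Fix $\eta\in(0,1)$ and let $u_0=e^{-\eta T}$. Call $C_w=\lfloor(1-\eta)TC/\ln(2C)\rfloor$ of the classes \emph{weak} and the others \emph{strong}.
\begin{itemize}
\item A weak class contains, in equal shares, the $C$ vectors that have one coordinate $1/2$ and all other coordinates $1/(2(C-1))$.
\item A strong class $j$ has $p_j=u_0$ and $p_i=1/C$ for each weak $i$. The rest is divided equally among the other strong classes.
\end{itemize}
Since $C_w=o(C)$, these last probabilities equal $(1-u_0+o(1))/C$ and are positive for large $C$. The mean loss is at most $(C_w/C)\ln(2C)+\eta T\le T$.

If $i$ is weak, then $u_i=\pi_{ij}=1/C$ for all $j\ne i$, and Fact~2 gives $F_{ij}=k/4$. If $i$ is strong, then $\pi_{ij}=O(1/C)$ is below $u_0$ for large $C$. So $F_{ij}$ is finite, and Fact~1 applies. Hence
\[
\FI(\p;0)\ge\frac{C_w}C\cdot\frac k4+\Big(1-\frac{C_w}C\Big)\frac{(1-o(1))k}{\ln C}
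=\Big(1+\frac{(1-\eta)T}4-o(1)\Big)\frac k{\ln C}.
\]
Letting $\eta\to0$ proves (c).

\medskip
\textbf{Lower bound in (d).} Let $\omega=-t$, and let $C_w$ be the largest integer at most $C-1$ with $(C_w/C)\ln(1/\omega)<T$. Call the classes $1,\dots,C_w$ weak and the others strong, so that class $C$ is strong. Take a small $\xi>0$ and a small rational $\delta>0$.
\begin{itemize}
\item A strong class $j$ has $p_c=\xi$ for all $c\ne j$.
\item A weak class $j$ has $p_c=\xi$ for $c\notin\{j,C\}$. It has $p_j=1/2$ on a share $\delta$ of its observations and $p_j=(\omega+\xi-\delta/2)/(1-\delta)$ on the others. The coordinate $p_C$ takes the rest.
\end{itemize}
As $\xi,\delta\to0$, the mean loss tends to $(C_w/C)\ln(1/\omega)<T$. So the instance is feasible for small $\xi$ and $\delta$.

If $i$ is weak, then $\pi_{ij}-u_i=\xi-(\omega+\xi)=t$, and Fact~2 gives $F_{ij}=k/4$. If $i=C$ and $j$ is weak, then $\pi_{ij}=1-\omega-(C-1)\xi$ and $u_i=1-(C-1)\xi$, so again $\pi_{ij}-u_i=t$. Every other pair has $\pi_{ij}-u_i=C\xi-1\le t$ for small $\xi$. Thus $\FI(\p;t)$ is finite and at least $(C_w/C)\,k/4$. Finally, $C_w/C\to\min\{1,T/\ln(1/\omega)\}$ as $C\to\infty$. \qed

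\end{document}
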